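# The Worst Case over Markov Inputs from a Finite Sample: A Global, Dimension-Free Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Lam (2018) measured the effect of serial dependency on a simulation output by maximizing it over stationary first-order Markov inputs with a given marginal and Pearson $\phi^2$-coefficient at most $\eta$, and he expanded the maximum as $\eta\to0$. At a fixed $\eta$ the program is infinite-dimensional and non-convex. We show that its global value can be recovered from $N$ independent draws of the marginal, by solving the same program over $N\times N$ doubly stochastic matrices. The marginal can be any atomless law, in any dimension, and the cost can be any measurable function of $T$ inputs with values in $[0,1]$. Wherever the worst-case value has positive slope in $\eta$, the error is $O(T^{7/2}N^{-1/2}\log^4N)$, with a constant depending only on the slope. This rate in $N$ is optimal up to the logarithm. At every $\eta$, the error is of order at most $N^{-1/4}\log^2N$. The result extends to steady-state outputs of systems that forget their past exponentially fast, uniformly over the feasible inputs. For fixed accuracy and fixed $\eta<1$, we also show that $(1+\eta)^T$ simulation runs are necessary and sufficient in the worst case, up to polynomial factors. The optimization itself is NP-hard.

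## 1 Introduction

Most simulation studies use independent inputs, although the processes they represent are often serially dependent. Lam [10] proposed a way to measure the resulting risk without choosing a dependent model. One fixes the marginal distribution and bounds Pearson's $\phi^2$-coefficient between consecutive inputs by $\eta$. One then maximizes the expected output over all stationary Markov inputs that comply. The main result of [10] is an expansion of this maximum around independence.

An analyst needs the maximum at the value of $\eta$ that describes the application, and an expansion does not bound it there. The closing section of [10] names this global assessment as a direction for future work. There are two obstacles. The decision variable is a transition density on an arbitrary space, and the objective is a non-concave polynomial of degree $T-1$ in that density.

This paper removes the first obstacle. We draw $N$ values from the marginal and optimize over Markov chains that move among them. For an atomless marginal and a bounded measurable cost, the resulting value converges to the true global worst case at a rate that does not depend on the input space. The rate is $N^{-1/2}$, up to logarithms, whenever the worst-case value has positive slope in $\eta$. It is never worse than $N^{-1/4}$, again up to logarithms. No smoothness is required, so indicator costs and discrete-event logic are covered. The draws can be simulated values or independent observations of an unknown marginal.

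There are two reasons to doubt such a result. First, the finite program has about $N^2$ variables and only $N$ data points, so it might overfit. Second, a chain on the sample knows which point it occupies, and it can use this label to remember earlier inputs. Section 3 shows that this memory makes the finite program inconsistent for a coin-flip marginal. For an atomless marginal, we prove that a genuine first-order chain can carry the same memory at no extra cost in $\phi^2$.

Our argument against overfitting has two steps. We first deform a chain with one marginal into a chain with another, by repeatedly inserting a small mass of new states. The loss is governed by a class of potentials built from a time-averaging of the cost, like the symmetrization in [10]. We then show that each potential can be described to accuracy $\epsilon$ with about $\epsilon^{-2}$ bits. This is just small enough for the parametric rate.

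We also examine the effort that remains. For fixed accuracy and $\eta<1$, the worst-case number of simulation runs is $(1+\eta)^T$ up to polynomial factors. At $\eta=1$ the base jumps to the order of the inverse accuracy. The second obstacle cannot be removed in general, since the optimization is NP-hard.

We end with related work. The closest result in simulation is by Ghosh and Lam [6], who discretize worst-case programs for i.i.d. inputs on random support points. They prove that the discretized bounds cover the true performance up to $O_p(N^{-1/2})$, and they analyze a local method. Li, Sutter and Kuhn [11] study robust programs for finite-state chains. For $T=2$ our program is convex and is a form of regularized optimal transport. Parametric rates for that problem appear in [8, 9, 16], and Li and Chen [12] treat the regularized Gromov–Wasserstein problem in Euclidean space. In those problems the coupling is not composed with itself, as a transition kernel is.

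In combinatorics, subsampling is known to preserve the value of dense problems with variables on points [1]. Lovász and Vesztergombi [13] treat variables on pairs, without a rate. Our proof uses Maurey's empirical method [15], the multilevel telescoping of Giles [7], and a rounding step in the spirit of [2]. Hiding information in the digits of a continuous variable is a known device; see Shah and Peters [17].

## 2 Problem Framework

Let $\mathcal X$ be a standard Borel space, and let $\mu$ be the marginal of the i.i.d. benchmark. The cost $h:\mathcal X^T\to[0,1]$ is measurable, and $T\ge2$. Rescaling covers other bounded costs, and replacing $h$ by $1-h$ covers minimization.

A *kernel* on a probability space $(\Omega,\nu)$ is a function $L\ge0$ on $\Omega^2$ whose integral in either argument is 1 almost everywhere. It is the transition density of a stationary Markov chain with marginal $\nu$. Its Pearson coefficient is $\phi^2(L)=\|L-1\|_2^2$. By [10, Proposition 3], the worst case over first-order Markov inputs, which are called 1-dependent there, is

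$$
Z(\eta)=\sup\Big\{\int h(x_1,\dots,x_T)\prod_{t=2}^T L(x_{t-1},x_t)\,d\mu^T:\ L\text{ a kernel on }(\mathcal X,\mu),\ \phi^2(L)\le\eta\Big\}. \tag{1}
$$

Let $X_1,\dots,X_N$ be independent draws from $\mu$, with empirical measure $\mu_N$. The sample program is

$$
\hat Z_N(\eta)=\max_A\ \frac1N\sum_{i_1,\dots,i_T}h(X_{i_1},\dots,X_{i_T})\prod_{t=2}^T A_{i_{t-1}i_t}, \tag{2}
$$

where $A$ ranges over doubly stochastic $N\times N$ matrices with $\sum_{i,j}A_{ij}^2\le1+\eta$.

Both programs fit into one scheme. A *model* consists of a standard Borel probability space $(\Omega,\nu)$, a kernel $L$ on it, and a measurable map $\xi:\Omega\to\mathcal X$. Its inputs are $\xi(\omega_1),\dots,\xi(\omega_T)$, where $(\omega_t)$ is the stationary chain. Its *marginal* is $\xi_*\nu$, and $\Phi(L)$ denotes its expected cost. Program (1) takes $\xi$ to be the identity. Program (2) takes $\nu$ uniform on $\{1,\dots,N\}$, $\xi(i)=X_i$ and $L=NA$.

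If two models differ only in their kernels, replacing one factor at a time gives

$$
|\Phi(L)-\Phi(L')|\le T\|L-L'\|_1. \tag{3}
$$

Throughout, $C$ denotes an absolute constant that may change from line to line. The standard inequalities we use (symmetrization, Sudakov–Fernique, the sub-Gaussian maximal inequality, Bernstein and bounded differences) are in [3].

## 3 A Warm-Up: Two and Three Variables

For $T=2$ the objective is linear in $L$. Dual multipliers for the marginal constraints can then be restricted to the sample, where they bound the sample program from above. This argument is unavailable for $T\ge3$, and a new effect appears.

**Example 1.** Let $\mu$ be uniform on $\{-1,1\}$, let $T=3$, and let $h=(1-x_1x_3)/2$. A two-state chain with lag-one correlation $\lambda$ has lag-two correlation $\lambda^2\ge0$. Hence $Z(\eta)=1/2$.

Now give each state a hidden fair sign, so that $\Omega=\{-1,1\}^2$ and $\xi(x,u)=x$. For $\eta\le1/2$, put

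$$
L\big((x,u),(y,v)\big)=1+\sqrt{\eta/2}\,(xv-uy).
$$

This is a kernel with $\phi^2(L)=\eta$. Its inputs have lag-two correlation $-\eta/2$, so $\Phi(L)=1/2+\eta/4$. Program (2) can imitate this model by assigning signs to the sample points. It therefore does not converge to $Z(\eta)$.

Any analysis of (2) must thus allow for hidden states. We work with general models and remove the hidden states at the end.

## 4 The Global Worst Case under 1-Dependence

### 4.1 Main Results and Equivalence of Formulations

Define

$$
\Delta_N=\frac{T^{7/2}(\log N)^4}{\sqrt N},\qquad \rho(\eta)=\inf_{0\le\eta'<\eta}\frac{Z(\eta)-Z(\eta')}{\eta-\eta'}.
$$

We say that $Z$ has *positive slope* at $\eta$ if $\rho(\eta)>0$. Since $Z$ is non-decreasing, this holds exactly when its lower left derivative at $\eta$ is positive. In other words, the dependency constraint has a positive shadow price.

**Theorem 1.** *Let $\mu$ be atomless, let $h:\mathcal X^T\to[0,1]$ be measurable, and let $\eta>0$ and $N\ge2$. For $\alpha\in(0,1]$ put*

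$$
D(\alpha)=\sup_{0\le\eta'\le\eta}\{Z(\eta')+\alpha(\eta-\eta')\}-Z(\eta).
$$

*Then*

$$
E|\hat Z_N(\eta)-Z(\eta)|\le13D(\alpha)+C\Delta_N/\alpha. \tag{4}
$$

*In particular:*

1. *If $Z$ has positive slope at $\eta$, the left side of (4) is at most $C\Delta_N/\min\{1,\rho(\eta)\}$.*
2. *For every $\eta$, it is at most $C(\sqrt{\eta\Delta_N}+\Delta_N)$.*

*Moreover, $P(|\hat Z_N-E\hat Z_N|>r)\le2\exp(-2Nr^2/T^2)$ for all $r>0$.*

The constant $C$ does not depend on $\mathcal X,\mu,h,T$ or $\eta$. Shrinking $L$ toward 1 and using (3) shows that $Z$ is Lipschitz in $\sqrt\eta$. So all the growth of $Z$ occurs at points of positive slope.

The next result connects the slope condition to the non-degeneracy assumption of [10] and shows that the rate is sharp. Let $R$ be the residual used there. It is the orthogonal projection of $\sum_{t=2}^TE[h\mid X_{t-1}=x,X_t=y]$, computed under i.i.d. inputs, onto the functions with zero mean in each argument.

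**Proposition 1.** *(a) If $R\ne0$, then $Z$ has positive slope at all sufficiently small $\eta>0$.*

*(b) Let $\eta\le1$ and $T=2$. There is a cost $h$ such that every estimator of $Z(\eta)$ from $N$ draws has expected error at least $1/(C\sqrt N)$ for some atomless marginal with $\rho(\eta)\ge1/9$.*

The hidden states of Example 1 give no advantage when $\mu$ is atomless.

**Proposition 2.** *Let $\mu$ be atomless. For every model with marginal $\mu$ and kernel $L$, there are kernels $L_n$ on $(\mathcal X,\mu)$ with $\phi^2(L_n)=\phi^2(L)$ and $\Phi(L_n)\to\Phi(L)$.*

Thus (1) already bounds every hidden Markov input with marginal $\mu$ whose underlying chain has coefficient at most $\eta$. Such inputs need not be Markov of any finite order.

We shall often need to correct marginals without increasing dependency.

**Lemma 1 (Repair).** *Let $K\ge-1$ be square integrable on a product of two probability spaces, with row means $r$ and column means $c$. There is a function $L\ge0$ with all row and column means equal to 1 such that*

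$$
\|L-1\|_2\le\|K\|_2,\qquad \|L-1-K\|_1\le6(\|r\|_1+\|c\|_1),\qquad \sup L\le3+\sup K_+.
$$

Propositions 1 and 2 and Lemma 1 are proved in Appendix B.

### 4.2 Comparison of Marginals through Potentials

Fix $\eta$ and $\alpha\in(0,1]$. For any probability measure $\mu$ on $\mathcal X$, define

$$
U(\mu)=\sup\{\Phi(L)-\alpha\phi^2(L):\ \text{models with marginal }\mu\text{ and }\phi^2(L)\le\eta\}\in[0,1].
$$

The penalty is a device of the proof. It does not enter the estimator.

**Lemma 2.** *(a) Suppose $h$ is obtained by applying a measurable map $\pi:\mathcal X\to\mathcal X'$ to each input and then a cost $h'$. Then $U(\mu)$ for $h$ equals $U(\pi_*\mu)$ for $h'$.*

*(b) If $\mathcal X$ is finite, then $|U(\mu)-U(\mu')|\le T\,d_{TV}(\mu,\mu')$.*

*(c) If $\mathcal X$ is finite, the supremum may be restricted to finite $\Omega$.*

*Proof.* Add to the state an independent uniform coordinate that $L$ ignores. This lets us pass each input through any Markov kernel without changing $\phi^2$. For the nontrivial inequality in (a), use the conditional law of $x$ given $\pi(x)$. For (b), use a maximal coupling. For (c), replace $L$ by its conditional expectation on a fine finite partition on whose cells $\xi$ is constant, and apply (3). ∎

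By (a), $U(\mu_N)$ is a continuous function of the array $(h(X_{i_1},\dots,X_{i_T}))$, and so it is measurable.

For the rest of Section 4.2, assume that $\mathcal X$ has $d$ points, where $2\le d<\infty$. For $z,z'\in\mathcal X^{T-1}$, define the time-averaged cost

$$
H_x(z,z')=\frac1T\sum_{t=1}^T h(z_{t-1},\dots,z_1,x,z'_1,\dots,z'_{T-t}).
$$

Here $z$ is the past of $x$, read backward, and $z'$ is its future. We regard $H_x$ as a matrix.

A *side* $\sigma$ consists of:

- a finite probability space $(\Omega,\nu)$ with positive weights;
- a probability vector $\theta_w$ on $\mathcal X^{T-1}$ and a number $a_w\in[-6,6]$ for each $w\in\Omega$;
- a number $\beta\ge\alpha/T$.

For a probability density $u$ with respect to $\nu$, put

$$
\theta_u=\sum_w\nu_wu_w\theta_w,\qquad \chi(u)=\sum_w\nu_w(u_w-1)^2,\qquad \Pi_\sigma(u)=\sum_w\nu_wa_wu_w-\beta\chi(u).
$$

Two sides $\sigma,\sigma'$ define the *potential*

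$$
\psi(x)=\max_{u,v}\{\theta_u^\top H_x\theta'_v+\Pi_\sigma(u)+\Pi_{\sigma'}(v)\}. \tag{5}
$$

It is the value of a new state with input $x$ that may choose the law of its predecessor and the law of its successor. Let $\Psi$ be the class of all potentials, and let

$$
\|\mu'-\mu\|_\Psi=\sup_{\psi\in\Psi}\Big|\int\psi\,d(\mu'-\mu)\Big|.
$$

Note that $|\psi|\le13$, and that $\Psi$ does not depend on the marginal.

#### 4.2.1 Insertion of New States

**Proposition 3.** *For finite $\mathcal X$ and all marginals $\mu,\mu'$,*

$$
|U(\mu')-U(\mu)|\le T\|\mu'-\mu\|_\Psi.
$$

*Proof.* Write $\Gamma=\|\mu'-\mu\|_\Psi$. We first show that for $\tau\in(0,1)$,

$$
U\big((1-\tau)\mu'+\tau\mu\big)\ge U(\mu')-\tau T\Gamma-\tau^2(T^2+\eta). \tag{6}
$$

Take a finite model with marginal $\mu'$, positive weights, expected cost $\Phi$ and coefficient $\phi^2\le\eta$. Given $\omega_0=w$, let $\theta_w$ be the law of the inputs at times $0,-1,\dots,-(T-2)$. Let $\theta'_w$ be their law at times $0,1,\dots,T-2$. Put $G_x(u,v)=\theta_u^\top H_x\theta'_v$.

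An existing state $w$ has predecessor density $u^w=L(\cdot,w)$ and successor density $v^w=L(w,\cdot)$. Averaging over $w\sim\nu$ and using the Markov property gives

$$
E\,G_{\xi(w)}(u^w,v^w)=\Phi,\qquad Eu^w=Ev^w=1,\qquad E[\chi(u^w)+\chi(v^w)]=2\phi^2. \tag{7}
$$

*Choosing the new states.* Let $\gamma$ range over laws of triples $(x,u,v)$, where $x\sim\mu$ and $u,v$ are densities on $\Omega$. These laws form a weakly compact convex set. For $a,b\in[-6,6]^\Omega$ and $\beta\ge\alpha/T$, define

$$
\mathcal L=\int\Big[G_x(u,v)+\langle a,u-1\rangle_\nu+\langle b,v-1\rangle_\nu-\beta\big(\chi(u)+\chi(v)-2\phi^2\big)\Big]d\gamma.
$$

For fixed multipliers there is a potential $\psi\in\Psi$ with

$$
\max_\gamma\mathcal L=\int\psi\,d\mu-\langle a+b,1\rangle_\nu+2\beta\phi^2.
$$

If $\mu$ is replaced by $\mu'$, the right side is at least $\Phi$. To see this, use $(u^w,v^w)$ as competitors in (5) and apply (7). Hence $\max_\gamma\mathcal L\ge\Phi-\Gamma$ for every choice of multipliers.

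The function $\mathcal L$ is affine and continuous in $\gamma$ and in $(a,b,\beta)$, and both range over convex sets, the first of them compact. By Sion's minimax theorem [18], a single $\gamma$ satisfies $\mathcal L\ge\Phi-\Gamma$ for all multipliers.

Let $\bar G,\bar u,\bar v,\kappa$ be the $\gamma$-means of $G_x(u,v)$, $u$, $v$ and $\chi(u)+\chi(v)$. Letting $\beta\to\infty$ shows that $\kappa\le2\phi^2$. Minimizing over the multipliers then gives

$$
\bar G-6\|\bar u-1\|_1-6\|\bar v-1\|_1-\frac\alpha T(\kappa-2\phi^2)\ge\Phi-\Gamma.
$$

Apply Lemma 1 to the function $u(w)-1$ on the product of $\nu$ and $\gamma$, and likewise to $v(w)-1$. This yields corrected densities whose $\gamma$-means are exactly 1. The correction does not increase $\kappa$. It lowers $\bar G$ by at most $6\|\bar u-1\|_1+6\|\bar v-1\|_1$, because $G_x$ is 1-Lipschitz in each density in $L^1$. Keeping the same notation for the corrected quantities, we have

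$$
\kappa\le2\phi^2,\qquad \bar G-\frac\alpha T(\kappa-2\phi^2)\ge\Phi-\Gamma. \tag{8}
$$

*Inserting them.* Form the disjoint union of the old states, with measure $(1-\tau)\nu$, and the triples, with measure $\tau\gamma$. A triple has input $x$. Define $L^+$ as follows:

- it equals $L$ between old states;
- it equals $u(w)$ from an old state $w$ to a triple;
- it equals $v(w)$ from a triple to an old state $w$;
- it equals 1 between triples.

Then $L^+$ is a kernel, and the new model has marginal $(1-\tau)\mu'+\tau\mu$. Its coefficient is

$$
\phi^2(L^+)=(1-\tau)^2\phi^2+\tau(1-\tau)\kappa.
$$

This is at most $\phi^2$, so the model is feasible. It is also at most $\phi^2+\tau(\kappa-2\phi^2)+\tau^2\eta$.

Since $h\ge0$, we may discard paths that visit two or more new states. Thus

$$
\Phi(L^+)\ge(1-\tau)^T\Phi+T\tau(1-\tau)^{T-1}\bar G\ge\Phi+T\tau(\bar G-\Phi)-T^2\tau^2.
$$

Together with (8), these bounds give

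$$
\Phi(L^+)-\alpha\phi^2(L^+)\ge\Phi-\alpha\phi^2-\tau T\Gamma-\tau^2(T^2+\eta).
$$

Lemma 2(c) now yields (6).

*Iterating.* Let $\mu^{(k)}=\mu+(1-\tau)^k(\mu'-\mu)$, so that $\|\mu^{(k)}-\mu\|_\Psi=(1-\tau)^k\Gamma$. Applying (6) $k$ times gives

$$
U(\mu^{(k)})\ge U(\mu')-T\Gamma-k\tau^2(T^2+\eta).
$$

Take $k=\lceil\tau^{-3/2}\rceil$ and let $\tau\to0$. By Lemma 2(b), $U(\mu)\ge U(\mu')-T\Gamma$. Exchanging $\mu$ and $\mu'$ finishes the proof. ∎

#### 4.2.2 Size of the Class of Potentials

A side may have arbitrarily many states. To approximate it within $\epsilon$, one could sample about $\epsilon^{-2}$ states and about $\epsilon^{-2}$ paths from each. That description is too long for the parametric rate. The penalty makes a shorter one possible, in which most sampled states receive very few paths.

**Proposition 4.** *Put $\ell=T\log d$ and $B=T/\alpha$. For every integer $J\ge0$, the class $\Psi$ is covered by at most $\exp\{C\ell(J+1)2^J\}$ balls of radius $CB\ell(J+1)2^{-J/2}$ in the supremum norm. Consequently, for $N\ge2$,*

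$$
E\|\mu_N-\mu\|_\Psi\le CB\ell^{3/2}(\log N)^{5/2}N^{-1/2}.
$$

The proof is in Appendix A. Propositions 3 and 4 give, on a space with $d$ points,

$$
E|U(\mu_N)-U(\mu)|\le\frac{CT^{7/2}(\log d)^{3/2}(\log N)^{5/2}}{\alpha\sqrt N}. \tag{9}
$$

### 4.3 Passage to General Input Spaces

The factor $\log d$ in (9) can be removed, because a sample of size $N$ is almost a subsample of a sample of size $N^3$.

**Proposition 5.** *For every standard Borel $\mathcal X$, every $\mu$ and every $N\ge2$,*

$$
|EU(\mu_N)-U(\mu)|\le C\Delta_N/\alpha.
$$

*Proof.* Write $m_N=EU(\mu_N)$. Draw $N^3$ points from $\mu$, and then resample $N$ of them with replacement. Condition on the large sample and apply (9) on its index set, using Lemma 2(a). Unless an index is repeated, the resample is an i.i.d. sample from $\mu$. A repetition has probability at most $1/(2N)$. Therefore

$$
|m_N-m_{N^3}|\le C\Delta_N/\alpha.
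$$

The sum of $\Delta_n$ over $n=N,N^3,N^9,\dots$ is at most $C\Delta_N$. It remains to show that $m_n\to U(\mu)$.

Given $\delta>0$, choose a cost $h'$ that depends only on the cells of a finite partition of $\mathcal X$ and satisfies $\int|h-h'|\,d\mu^T\le\delta$. Along a feasible chain, $EL(\omega_{t-1},\omega_t)\le1+\eta$. So for $M\ge1$, all $T-1$ factors of its density are at most $M$, except with probability at most $T(1+\eta)/M$.

For any marginal $\mu'$, replacing $h$ by $h'$ therefore changes $U(\mu')$ by at most

$$
M^T\int|h-h'|\,d(\mu')^T+T(1+\eta)/M.
$$

For $\mu'=\mu_n$, the integral has expectation at most $\delta+T^2/n$. For the cost $h'$, convergence follows from Lemma 2(a) and (b). Let $n\to\infty$, then $\delta\to0$, and then $M\to\infty$. ∎

This controls overfitting. For the opposite inequality, we restrict a bounded kernel to the sample.

**Lemma 3.** *If $L$ is feasible in (1) and $L\le M$, then $E\hat Z_N(\eta)\ge\Phi(L)-17TM/\sqrt N$.*

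The proof is in Appendix A.

*Proof of Theorem 1.* Write $Z=Z(\eta)$ and $D=D(\alpha)$. By Proposition 2,

$$
U(\mu)=\sup_{\eta'\le\eta}\{Z(\eta')-\alpha\eta'\}=Z+D-\alpha\eta.
$$

Every feasible matrix in (2) is a model with marginal $\mu_N$, so $\hat Z_N\le U(\mu_N)+\alpha\eta$. Proposition 5 gives

$$
E\hat Z_N\le Z+D+C\Delta_N/\alpha.
$$

For the lower bound, let $L=1+K$ be feasible in (1). Set $\Lambda=7T/\alpha$ and $m=\|(K-\Lambda)_+\|_1$. The function $\min(K,\Lambda)$ has squared norm at most $\eta-2\Lambda m$. Its row means and its column means each have $L^1$ norm $m$. Lemma 1 gives a kernel $L'\le\Lambda+3$ with

$$
\phi^2(L')\le\eta-2\Lambda m,\qquad \|L'-L\|_1\le13m.
$$

By (3) and the definition of $D$,

$$
\Phi(L)-13Tm\le\Phi(L')\le Z+D-14Tm.
$$

Thus $Tm\le D+Z-\Phi(L)$. Apply Lemma 3 to $L'$ and let $\Phi(L)\to Z$. We obtain

$$
E\hat Z_N\ge Z-13D-\frac{CT^2}{\alpha\sqrt N}.
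$$

Each feasible chain in (2) visits a given index with probability at most $T/N$. Changing one draw therefore changes $\hat Z_N$ by at most $T/N$. The bounded differences inequality gives the stated tail bound, and hence $E|\hat Z_N-E\hat Z_N|\le CT/\sqrt N$. This proves (4).

For part 1, take $\alpha=\min\{1,\rho(\eta)\}$, which makes $D=0$. For part 2, use $D\le\alpha\eta$ and take $\alpha=\min\{1,\sqrt{\Delta_N/\eta}\}$. ∎

### 4.4 Some Extensions

*Marginals with atoms.* Apply Theorem 1 to the product of $\mu$ with the uniform law on $[0,1]$, letting $h$ ignore the second coordinate. Program (2) does not change. By Proposition 2 and Lemma 2(a), whose proof also applies without the penalty, its target becomes the worst case over all models with marginal $\mu$ and $\phi^2\le\eta$. So Theorem 1 holds for every $\mu$, provided that $Z$ is understood to allow hidden states.

*Steady state.* Since (4) is polynomial in $T$, the horizon can grow with $N$.

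**Corollary 1.** *Let $\mu$ be atomless and let $f:\mathcal X^{\mathbb N}\to[0,1]$ be measurable. Let $Z_\infty(\eta)$ be the supremum of $Ef$ over the chains feasible in (1). Suppose there are costs $h_T:\mathcal X^T\to[0,1]$ and constants $c_0,C_0>0$ with*

$$
|Ef-Eh_T|\le C_0e^{-c_0T}
$$

*for all $T$ and all these chains. Solve (2) for $h_T$ with $T=\max\{2,\lceil c_0^{-1}\log N\rceil\}$. If $Z_\infty$ has positive slope at $\eta$, then*

$$
E|\hat Z_N(\eta)-Z_\infty(\eta)|=O(N^{-1/2}\log^{15/2}N).
$$

*In any case, this error is $O(N^{-1/4}\log^{15/4}N)$.*

*Proof.* The value functions of $f$ and $h_T$ differ by at most $C_0/N$ on $[0,\eta]$. Their quantities $D(\alpha)$ thus differ by at most $2C_0/N$. Apply (4), choosing $\alpha$ as above. ∎

For example, consider a single-server queue in which the input is the service time minus the interarrival time. Suppose this input is atomless, has negative mean and lies in an interval of length $b$. Time reversal preserves $\phi^2$. The stationary probability of waiting longer than $y\ge0$ therefore corresponds to $f=\mathbf 1\{\sup_nS_n>y\}$, where $S_n$ is the sum of the first $n$ inputs.

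If $\eta<1$, every feasible transition operator has norm at most $\lambda=\sqrt\eta$ on centered functions. By [5, Theorem 1],

$$
P(S_n-ES_n>r)\le\exp\Big\{-\frac{1-\lambda}{1+\lambda}\,\frac{2r^2}{nb^2}\Big\}.
$$

Hence $\sum_{n>T}P(S_n>0)$ decays exponentially in $T$, uniformly over the feasible chains. Corollary 1 applies with $h_T=\mathbf 1\{\max_{n\le T}S_n>y\}$.

## 5 Simulation and Computational Effort

Written out in full, (2) contains $N^T$ values of $h$. Far fewer are needed. One can resample inputs independently from the $N$ draws, run the simulation on them, and reweight the same runs for every matrix $A$.

Fix $\eta>0$ and $\epsilon\in(0,1/6)$. Consider randomized algorithms that may sample $\mu$ freely and evaluate $h$ at adaptively chosen points. Let $n(T)$ be the least number of evaluations with which such an algorithm finds $Z(\eta)$ within $\epsilon$ with probability at least $2/3$, for every atomless $\mu$ and every cost $h$.

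**Theorem 2.** *There is a constant $C'$, depending only on $\eta$ and $\epsilon$, such that*

$$
\tfrac13(1+\eta)^{T-1}\le n(T)\le C'T^{17}(1+\eta)^{T-1}\qquad\text{if }\eta<1,
$$

$$
\tfrac13\Big(\frac{\eta}{3\epsilon}\Big)^{T-1}\le n(T)\le C'T^{17}\Big(\frac{8(1+\eta)}{\epsilon}\Big)^{T-1}\qquad\text{if }\eta\ge1.
$$

The upper bounds combine Theorem 1 with the principle that importance sampling costs about the typical size of the likelihood ratio [4]. The jump at $\eta=1$ occurs because a feasible chain can then remain forever in a small set.

Theorem 2 counts runs, not arithmetic. The latter cannot be made polynomial in general.

**Proposition 6.** *Let $T=8$ and let $\mu$ be uniform on $[0,1]$. Given $\eta$, an integer $k$ in unary, and a step function $h$ specified by its table of values, it is NP-hard to compute $Z(\eta)$ within $1/k$.*

## 6 Concluding Remarks

For first-order dependency and an atomless marginal, the worst-case program of [10] is determined to accuracy $\epsilon$ by a number of draws that is polynomial in $T$, $\eta$ and $1/\epsilon$. Neither the dimension of the inputs nor the regularity of the bounded cost enters this number. Any method that solves or bounds the matrix program (2) therefore gives a global statement about the original program, up to the error in Theorem 1.

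Three questions remain. We do not know whether the rate $N^{-1/2}$ holds without the slope condition. We have not tried to optimize the powers of $T$ or of $\log N$. Finally, our proof does not cover the higher-order programs of [10], where a new state must be attached to tuples of old states.

## A Selected Proofs

*Proof of Proposition 4.* Let $S$ be the convex hull of all rows and columns of the matrices $H_x$. It is a polytope in $[0,1]^{\mathcal X^{T-1}}$ with at most $2d^T$ vertices. For a side $\sigma$ and $s\in S$, put

$$
F_\sigma(s)=\max_u\{\langle\theta_u,s\rangle+\Pi_\sigma(u)\}.
$$

Then $\psi(x)=\max_v\{F_\sigma(H_x\theta'_v)+\Pi_{\sigma'}(v)\}$, and a symmetric formula holds for the other side. Replacing a side $\sigma$ by $\tilde\sigma$ therefore changes $\psi$ by at most $\sup_S|F_\sigma-F_{\tilde\sigma}|$. So it suffices to cover the functions $F_\sigma$ on $S$. We then choose one side from each ball and take all pairs of chosen sides.

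*A smooth representation.* Define

$$
g(r)=\max_{u\ge0}\{ur-\beta(u-1)^2\}=\begin{cases}r+r^2/(4\beta),&r\ge-2\beta,\\-\beta,&r<-2\beta.\end{cases}
$$

The derivative $g'(r)=(1+r/(2\beta))_+$ is $B$-Lipschitz. For $|r|\le15$, both $|g|$ and $g'$ are at most $CB$, and $g(r)$ is $C$-Lipschitz as a function of $1/\beta\in(0,B]$. We claim that

$$
F_\sigma(s)=\min_{|\lambda|\le7}\{\lambda+f(s,\lambda)\},\qquad f(s,\lambda)=\sum_w\nu_w\,g(\langle\theta_w,s\rangle+a_w-\lambda).
$$

Indeed, every $\lambda$ gives an upper bound. Equality holds when the pointwise maximizers $u_w=g'(\langle\theta_w,s\rangle+a_w-\lambda)$ have mean 1. This happens for some $\lambda$ between the smallest and the largest of the numbers $\langle\theta_w,s\rangle+a_w\in[-6,7]$.

It remains to approximate $f$ uniformly in $p=(s,\lambda)\in S\times[-7,7]$. This polytope has at most $4d^T$ vertices.

*Multilevel sampling.* Draw $w\sim\nu$, and then draw $z^1,z^2,\dots$ independently from $\theta_w$. Put

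$$
Y_j(p)=2^{-j}\sum_{i\le2^j}s(z^i)+a_w-\lambda,\qquad V_0=g(Y_0),\qquad V_j=g(Y_j)-g(Y_{j-1}).
$$

The Lipschitz bound on $g$ gives

$$
\Big|f(p)-\sum_{j=0}^JEV_j(p)\Big|\le CB2^{-J/2}.
$$

Let $\hat f$ be the sum over $j=0,\dots,J$ of the average of $n_j=2^{J-j}$ independent copies of $V_j$.

Fix $j\ge1$. The difference $e(s)=Y_j(p)-Y_{j-1}(p)$ is linear in $s$ and does not involve $\lambda$. Given $w$, it is centered and sub-Gaussian with variance parameter at most $C2^{-j}$. Its maximum modulus $M=\max_S|e|$ is attained at a vertex, so

$$
EM^2\le C\ell2^{-j}.
$$

The bounds on $g'$ imply $|V_j(p)|\le CBM$. They also imply, for $p'=(s',\lambda')$,

$$
|V_j(p)-V_j(p')|\le CB\big(|e(s)-e(s')|+M\,|Y_{j-1}(p)-Y_{j-1}(p')|\big). \tag{10}
$$

To check (10), first replace $e(s)$ by $e(s')$. Then use the fact that $y\mapsto g(y+e)-g(y)$ is $B|e|$-Lipschitz.

Index the copies by $k$, and let $\zeta_k,\zeta_k'$ be independent standard normal variables. By symmetrization, the expected uniform error of the $j$th average is at most

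$$
\frac C{n_j}\,E\sup_p\Big|\sum_k\zeta_kV_j^k(p)\Big|.
$$

Condition on the copies. The expected supremum of the modulus is at most twice the expected supremum, plus the expected modulus at one fixed point. The latter is at most $CB(\sum_kM_k^2)^{1/2}$. By (10) and the Sudakov–Fernique inequality, the expected supremum is at most that of

$$
CB\sum_k\big(\zeta_ke^k(s)+\zeta'_kM_kY_{j-1}^k(p)\big).
$$

This process is affine in $p$, so its supremum is attained at a vertex. Its variance at each vertex is at most $CB^2\sum_kM_k^2$. Hence its expected supremum is at most $CB(\ell\sum_kM_k^2)^{1/2}$.

Averaging over the copies, the error at level $j$ is at most

$$
\frac{CB}{n_j}\big(\ell\cdot n_j\ell2^{-j}\big)^{1/2}=CB\ell\,2^{-J/2}.
$$

For $j=0$ we have $|V_0|\le CB$ and $|V_0(p)-V_0(p')|\le CB|Y_0(p)-Y_0(p')|$. The same argument gives an error of at most $CB\sqrt\ell\,2^{-J/2}$. Some realization therefore satisfies

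$$
\sup_p|f-\hat f|\le CB\ell(J+1)2^{-J/2}.
$$

*Counting.* The function $\hat f$ is specified by $(J+1)2^J$ elements of $\mathcal X^{T-1}$, at most $2^{J+1}$ numbers $a_w$, and $1/\beta$. Round each $a_w$ to a multiple of $2^{-J}$, and round $1/\beta$ up to a multiple of $B2^{-J}$. This changes $\hat f$ by at most $CB(J+1)2^{-J}$. The logarithm of the number of rounded descriptions is at most $C\ell(J+1)2^J$. This proves the covering bound.

*Chaining.* Choose nets inside $\Psi$ at levels $J=0,\dots,J_0$, where $J_0=\lceil\log_2N\rceil$. Write each $\psi$ as the sum of its first approximation, the differences of successive approximations, and a remainder. By the maximal inequality, level $J$ contributes at most

$$
CB\ell(J+1)2^{-J/2}\sqrt{\frac{\ell(J+1)2^J}N}=\frac{CB\ell^{3/2}(J+1)^{3/2}}{\sqrt N}
$$

to $E\|\mu_N-\mu\|_\Psi$. The remainder contributes at most $CB\ell(J_0+1)/\sqrt N$. Summing gives the result. ∎

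*Proof of Lemma 3.* Necessarily $M\ge1$. We may assume $T\le\sqrt N$ and $\phi=\|L-1\|_2>0$, since the claim is trivial for $T>\sqrt N$ and the argument below needs no shrinking when $\phi=0$. Norms of matrices refer to the uniform measure on pairs of indices.

Put $K_{ij}=L(X_i,X_j)-1$ for $i\ne j$, and $K_{ii}=0$. Each row or column mean of $K$ has expected modulus at most $M/\sqrt N$. Let $q=\|K\|_2^2$. Then $Eq\le\phi^2$. Terms with disjoint index pairs are independent, so $\operatorname{Var}q\le4M^2\phi^2/N$. Hence

$$
E(\sqrt q-\phi)_+\le E(q-\phi^2)_+/\phi\le2M/\sqrt N.
$$

Apply Lemma 1, and then shrink the result toward 1 until its coefficient is at most $\phi^2$. We obtain a feasible kernel $\hat L\le M+2$ on the indices. With $W=1+K$, it satisfies

$$
E\|\hat L-W\|_1\le14M/\sqrt N.
$$

For a nonnegative matrix $Q$ and a cost $h'$, let

$$
\Sigma(Q,h')=N^{-T}\sum h'(X_{i_1},\dots,X_{i_T})\prod_{t=2}^TQ_{i_{t-1}i_t},
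$$

where the sum is over paths with distinct indices. Put $W^-=\min(W,\hat L)$. Since $0\le h\le1$,

$$
\hat Z_N\ge\Sigma(W^-,h)\ge\Sigma(W,h)-\Sigma(W,1)+\Sigma(W^-,1).
$$

The expectation of $\Sigma(W,h)-\Sigma(W,1)$ is $\Phi(L)-1$ times the fraction of paths with distinct indices. It is therefore at least $\Phi(L)-1$.

To bound the last term, run the chain $\hat L$ and accept each step with probability $W^-/\hat L$. Then $\Sigma(W^-,1)$ is the probability that no step is rejected and no index is repeated. Every transition probability is at most $(M+2)/N$, so

$$
\Sigma(W^-,1)\ge1-T\|\hat L-W\|_1-T^2(M+2)/N.
$$

Take expectations and use $T\le\sqrt N$. ∎

*Proof of Theorem 2.* In this proof $C'$ depends only on $\eta$ and $\epsilon$.

*Upper bounds.* By part 2 of Theorem 1, we can choose $N=\lceil C'T^8\rceil$ so that $|\hat Z_N-Z|\le\epsilon/2$ with probability at least $5/6$. For a feasible $A$, let $w_A=\prod_{t=2}^TNA_{i_{t-1}i_t}$ be the likelihood ratio of its path against independent uniform indices. Suppose $\Lambda\ge1$ satisfies

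$$
P_A(w_A>\Lambda)\le\epsilon/8\quad\text{for every feasible }A. \tag{11}
$$

By (3), there is a set of at most $(CNT/\epsilon)^{N^2}$ feasible matrices, independent of $h$, whose best objective is within $\epsilon/8$ of $\hat Z_N$. Draw $n$ uniform index paths and evaluate $h$ on each. Return the maximum, over this set, of the average of $h\cdot\min(w_A,\Lambda)$.

Each average has bias at most $\epsilon/8$. Its terms lie in $[0,\Lambda]$ and have mean at most 1. By Bernstein's inequality and a union bound,

$$
n=\lceil C\Lambda\epsilon^{-2}N^2\log(CNT/\epsilon)\rceil\le C'T^{17}\Lambda
$$

runs make all deviations at most $\epsilon/4$, with probability at least $5/6$. The total error is then at most $\epsilon$.

It remains to find $\Lambda$. Under $P_A$, each factor $L_t=NA_{i_{t-1}i_t}$ has mean at most $1+\eta$. By the arithmetic–geometric mean inequality and Markov's inequality, (11) holds with $\Lambda=(8(1+\eta)/\epsilon)^{T-1}$.

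For $\eta<1$ we can do better. Let $Y_t=\sqrt{L_t/(1+\eta)}-1$ and $v=\sum_tEY_t^2$. Since $E(1+Y_t)^2\le1$, we have $E\sum_tY_t\le-v/2$. The transition operator has norm at most $\sqrt\eta$ on centered functions. Hence

$$
|\operatorname{Cov}(Y_s,Y_t)|\le\eta^{(t-s-1)/2}EY_t^2\quad(s<t),
$$

and so $\operatorname{Var}\sum_tY_t\le\kappa_0v$ with $\kappa_0=3/(1-\sqrt\eta)$. Chebyshev's inequality gives

$$
P_A\Big(\sum_tY_t>r\Big)\le\frac{\kappa_0v}{(r+v/2)^2}\le\frac{\kappa_0}{2r}.
$$

Also $\log w_A\le(T-1)\log(1+\eta)+2\sum_tY_t$. Taking $r=4\kappa_0/\epsilon$ shows that (11) holds with $\Lambda=e^{8\kappa_0/\epsilon}(1+\eta)^{T-1}$.

*Lower bounds.* Let $\mu$ be uniform on $[0,1]$, and divide this interval into $m$ equal cells. Let $\mathcal E$ contain each ordered pair of cells independently with probability $p=1/(1+\eta)$. Let $h$ indicate that the $T$ inputs lie in distinct cells and that all consecutive pairs of cells belong to $\mathcal E$.

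Put $W=\mathbf 1_{\mathcal E}/p$ and let $m\to\infty$. In probability, $\|W-1\|_2^2\to\eta$, and the row and column means of $W$ tend to 1 in $L^1$. Lemma 1 and a vanishing shrinkage give uniformly bounded feasible kernels at $L^1$ distance $o(1)$ from $W$. Under these kernels, a step outside $\mathcal E$ or a repeated cell has probability $o(1)$. Thus $Z\to1$ in probability, whereas the zero cost has $Z=0$.

Run the algorithm on the zero cost. Its queries are then independent of $\mathcal E$, and each has probability at most $p^{T-1}$ of being a point where $h=1$. The two runs agree unless such a point is queried. Correctness for both costs forces $np^{T-1}\ge1/3-o(1)$. Let $m\to\infty$.

For $\eta\ge1$, take $p=1/\eta$. Also choose a set $\mathcal G$ containing each cell independently with probability $\delta=3\epsilon$, and require in $h$ that all inputs lie in $\mathcal G$. Use

$$
W=\frac{\mathbf 1_{\mathcal E\cap\mathcal G^2}}{p\delta}+\frac{\mathbf 1_{(\mathcal G^c)^2}}{1-\delta}.
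$$

Again $\|W-1\|_2^2\to\eta$, and the row and column means tend to 1. Now $Z\ge\delta-o(1)>2\epsilon$, and each query succeeds with probability at most $(p\delta)^{T-1}$. The same argument applies. ∎

## B Proofs of Technical Results

*Proof of Lemma 1.* In each row with positive mean, scale down the positive part of $K$ until that mean is zero. Then do the same for the columns. The result $K'$ satisfies $-1\le K'\le K$ and $|K'|\le|K|$. Its row and column means $r',c'$ lie in $[-1,0]$, and

$$
\|K-K'\|_1\le\|r_+\|_1+\|c_+\|_1.
$$

Put $s=-\int K'$, so that $0\le s\le\|r_-\|_1+\|c_+\|_1$. The function $K''=K'-r'-c'-s$ is the orthogonal projection of $K'$ onto the functions with zero row and column means. Hence $\|K''\|_2\le\|K\|_2$. Also

$$
-1-s\le K''\le2+\sup K_+,\qquad \|K''-K'\|_1\le3s.
$$

Set $L=1+K''/(1+s)$. Then $L\ge0$, and $\|L-1-K''\|_1=s\|L-1\|_1\le2s$. Adding the three $L^1$ errors proves the claim. ∎

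*Proof of Proposition 2.* By disintegration, there is a measure-preserving map from $\mathcal X\times[0,1]$ to $\Omega$ whose composition with $\xi$ is almost surely the first coordinate. Pull $L$ back by this map. Since $\mu$ is atomless, we may also identify $(\mathcal X,\mu)$ with the unit interval. So assume that $\Omega=[0,1]^2$, that $\nu$ is uniform, and that $\xi(x,u)=x$.

Let $\pi_n(x,u)$ keep the first $n$ binary digits of $x$ and then interlace the remaining digits of $x$ with those of $u$. Up to null sets, $\pi_n$ is a measure-preserving bijection onto $[0,1]$, and $|\pi_n(x,u)-x|\le2^{-n}$. Define

$$
L_n(x,y)=L(\pi_n^{-1}x,\pi_n^{-1}y).
$$

This is a kernel with the same coefficient as $L$, and

$$
\Phi(L_n)=\int h(\pi_n\omega_1,\dots,\pi_n\omega_T)\prod_{t=2}^TL(\omega_{t-1},\omega_t)\,d\nu^T.
$$

The first factor converges in $L^1(\nu^T)$ to $h(\xi\omega_1,\dots,\xi\omega_T)$. This is clear for continuous $h$. It follows for general $h$ by density, because $\pi_n$ and $\xi$ preserve measure. The first factor is bounded and the product is integrable, so $\Phi(L_n)\to\Phi(L)$. ∎

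The last two proofs use one elementary bound. For any set $I$ of time steps,

$$
\int\prod_{t\in I}|K_t(x_{t-1},x_t)|\,d\mu^T\le\prod_{t\in I}\|K_t\|_2. \tag{12}
$$

It holds because the operator norm of an integral kernel is at most its $L^2$ norm.

*Proof of Proposition 1.* (a) For $K$ with zero row and column means, expanding the product in (1) gives

$$
\Phi(1+K)=\Phi(1)+\langle R,K\rangle+Q(K),
$$

where $Q$ collects the terms of degree at least two. By (12), if $\eta\le1$, then $Q$ is $C_T\sqrt\eta$-Lipschitz on the $L^2$ ball of radius $\sqrt\eta$, with $C_T$ depending only on $T$.

Let $1+K$ be feasible at $\eta'<\eta$. Put $K^*=R/\|R\|_\infty$ and $\tau=\sqrt\eta-\sqrt{\eta'}$. Then $1+(1-\tau)K+\tau K^*$ is feasible at $\eta$. Its objective exceeds $\Phi(1+K)$ by at least

$$
\tau\Big(\frac{\|R\|_2^2}{\|R\|_\infty}-\|R\|_2\sqrt\eta-2C_T\sqrt\eta\Big).
$$

The bracket is positive for small $\eta$, and $\tau\ge(\eta-\eta')/(2\sqrt\eta)$. Hence $\rho(\eta)>0$.

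(b) Let $h=\mathbf 1\{x_1\le1/2,\ x_2\le1/2\}$. Let $\mu$ have constant density on each half of $[0,1]$, with mass $p\in[1/2,2/3]$ on the left half. By Cauchy–Schwarz,

$$
Z(\eta)=p^2+p(1-p)\sqrt\eta.
$$

The value is attained by $L(x,y)=1+\sqrt\eta\,e(x)e(y)$, where $e$ is the standardized indicator of the left half. Thus $\rho(\eta)=p(1-p)/(2\sqrt\eta)\ge1/9$.

The choices $p=1/2$ and $p=1/2+1/(6\sqrt N)$ give values of $Z$ that differ by at least $1/(6\sqrt N)$. The corresponding laws of $N$ draws have $\chi^2$-distance at most $e^{1/9}-1$, and so total variation distance below $1/2$. Le Cam's two-point argument gives the claim. ∎

*Proof of Proposition 6.* Take a graph on $n$ vertices with clique number $q$. Let $e_1,\dots,e_n$ be the first $n$ non-constant Walsh functions. They are orthonormal, centered and $\{-1,1\}$-valued. Define $h$ by

$$
2h-1=n^{-2}\sum_{(i,j)}\ \prod_{t=1}^4e_i(x_t)\prod_{t=5}^8e_j(x_t),
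$$

where the sum is over ordered pairs of adjacent vertices. The table of $h$ has polynomial size.

Expand $\prod_t(1+K(x_{t-1},x_t))$ and integrate against $2h-1$. A term vanishes unless its factors involve all eight variables. Exactly one such term has four factors. It equals $n^{-2}\sum_{(i,j)}k_i^2k_j^2$, where $k_i=\langle K,e_i\otimes e_i\rangle$ and $\sum_ik_i^2\le\eta$. By (12), the other terms total at most $128\eta^{5/2}$ in modulus when $\eta\le1$.

The Motzkin–Straus theorem [14] states that the maximum of $\sum_{(i,j)}y_iy_j$ over probability vectors $y$ is $1-1/q$. When $\eta\le1/n$, every vector $(k_i)$ with $\sum_ik_i^2\le\eta$ is realized by the feasible choice $K=\sum_ik_i\,e_i\otimes e_i$. Hence

$$
\big|2Z(\eta)-1-n^{-2}\eta^2(1-1/q)\big|\le128\eta^{5/2}.
$$

Distinct values of $1/q$ differ by at least $n^{-2}$. With $\eta=10^{-6}n^{-8}$, an approximation of $Z(\eta)$ within $\eta^2n^{-4}/10$ therefore determines $q$. ∎
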